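\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\drm}{\mathrm{d}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\shell}{\mathrm{shell}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Global stabilizability of saturating excitatory neural fields from thick subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
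We ask whether an unstable Amari-type neural field on $\RR^d$ can be brought to rest from every initial state in $L^p$, $p<\infty$, by an input confined to a set $E$. The firing rate is a saturating sigmoid, the kernel is a Gaussian or a mixture of Gaussians with widths in a compact range, and the coupling may be arbitrarily strong. If the sigmoid obeys Maxwell's equal-area rule, as $\tanh$ does, we show that this is possible if and only if $E$ is thick. The input can have arbitrarily small amplitude, and the decay is exponential after a transient that depends on the initial state. If the rule fails, there is an explicit critical density: all sufficiently fine thick sets above it stabilize the field, and some arbitrarily fine thick sets below it do not. The proof encloses the spreading activity in a shell of stripes, orders the interior, and compresses the stripes until they vanish.
\end{abstract}

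\section{Introduction}
Amari's model \cite{amari} describes the activity $a$ of a neural population by a nonlocal evolution equation. When stimulation is available only on a measurable set $E\subseteq\RR^d$, it takes the form
\begin{equation}\label{eq:amari}
\partial_t a=-\alpha a+\mu\,k*f(a)+\1_Eu,\qquad a(0)=a_0\in L^p(\RR^d).
\end{equation}
Here $u$ is the input, $\alpha>0$ the decay rate, $\mu>0$ the coupling and $k$ the connectivity kernel. The firing rate $f$, with $f(0)=0$, is usually a bounded sigmoid. For $k\ge0$ with $\int k=1$, the rest state $0$ is unstable once $\mu f'(0)>\alpha$. A small localized excitation then grows to full amplitude and spreads behind an invasion front.

The wish to suppress such activity comes from neurostimulation; see, e.g., \cite{chaillet}. Controllability of \eqref{eq:amari} was studied in \cite{tpc,tc}, and stabilization of delayed fields in \cite{brivadis}, without spatial restrictions on the input. Bombach and Ragni \cite{br} introduced the problem of stabilizing \eqref{eq:amari} from a \emph{thick} set, that is, a set occupying a fixed fraction of every cube of some fixed size. This is the sharp condition for null-controllability of the heat equation \cite{ev,wwzz}. Using a criterion from \cite{egst}, they stabilize the linearized field when $\mu\sup\operatorname{Re}\hat k<2\alpha$ (with $f'(0)=1$). They also treat the nonlinear field when, in addition, $f'$ stays uniformly close to $f'(0)$. Strong coupling and the sharp geometric conditions are left open there. Moreover, the derivative of a sigmoid tends to $0$ at infinity, so saturation is outside the scope of a perturbative argument.

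In this work we treat the saturating field at arbitrary coupling and for arbitrary data. Let $k$ be a Gaussian mixture and $f$ a sigmoid, as defined in Section~\ref{sec:prelim}, and let $\mu f'(0)>\alpha$ and $1\le p<\infty$. The answer depends on whether the two areas enclosed between the graphs of $\mu f(s)$ and $\alpha s$ are equal. In that case, which includes every odd sigmoid, we call the field \emph{balanced}.
\begin{itemize}
\item A balanced field can be stabilized from every $a_0\in L^p$ if and only if $E$ is thick, and inputs of arbitrarily small amplitude suffice (Theorem~\ref{thm:main}). The decay is exponential, but in general not uniform in $a_0$. Bounded activity in a ball of radius $r$ is removed in time $O(1+r)$, and for sparse sets $E$ this order is optimal (Proposition~\ref{prop:time}).
\item An unbalanced field has a critical density $\rho_*\in(0,1)$, given by a scalar equal-area equation. Every thick set of density $\rho>\rho_*$ at a sufficiently small scale stabilizes all $a_0\in L^p$. This fails for $\rho<\rho_*$, and it fails whenever $E$ has a large hole (Theorem~\ref{thm:unbal}).
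\end{itemize}
To our knowledge these are the first global stabilization results for a saturating, unstable neural field controlled from a proper subset.

The difficulty is caused by saturation. The input reaches the complement of $E$ only through the bounded firing rate on $E$. If $E$ is sparse, its influence there is uniformly small, however large $u$ may be. It cannot dislodge the spatially constant excited state, and it is weak compared with the forces that drive the front. What a thick set can do is hold the field near any \emph{approximate} trajectory, stable or not (Theorem~\ref{thm:track}). We therefore construct a pseudo-orbit, in the sense of Conley \cite{conley}, that leads from $a_0$ to $0$ against the direction of the gradient flow. It uses the unexcited tissue ahead of the front. There we build a closed shell of stripes, in a time that does not depend on the size of the shell. The stripes stop the front. We then extend them through the interior, and finally shorten their period until their amplitude drops to zero.

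Several ingredients have a history. Moving slowly along steady states is the quasi-static method of Coron and Tr\'elat \cite{ct}. It was applied to bistable parabolic equations on bounded domains in \cite{ptz,rz,lxz}, with steady states obtained from ordinary differential equations; the works \cite{ptz,rz} also identify stationary barriers as obstructions. Slowly modulated stripes are classical in pattern formation \cite{cn}, and so is the sliding of localized subsolutions (see, e.g., \cite{dr}). The use of Remez' inequality on thick sets follows Kovrijkine \cite{kov}. The shell construction, which replaces a boundary control on the whole space, appears to be new.

Section~\ref{sec:prelim} collects definitions and known results. Section~\ref{sec:track} constructs the tracking feedback. Balanced and unbalanced fields are treated in Sections~\ref{sec:bal} and~\ref{sec:unbal}. Section~\ref{sec:disc} discusses the scope of the results.

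\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and assumptions}
We write $\|\cdot\|_q$ for the norm of $L^q=L^q(\RR^d)$, $B(x,r)$ for a ball, $\Pi_L$ for the centered cube of side $L$, and $x=(x_1,x')$. The exponent $p\in[1,\infty)$ is fixed. We measure time in units of $1/\alpha$, rescale $u$, and put $F=\mu f/\alpha$ and $Kv=k*v$. Then \eqref{eq:amari} becomes
\begin{equation}\label{eq:sys}
\dot a=N(a)+\1_Eu,\qquad N(a)=-a+KF(a).
\end{equation}
Throughout, $k\in L^1$, $F\in C^2(\RR)$, $F(0)=0$ and $0<F'\le\Lambda$. Thus $N$ is globally Lipschitz on every $L^q$, and \eqref{eq:sys} has a unique solution for each $u\in L^1_{\mathrm{loc}}([0,\infty);L^p)$.

\begin{definition}
The set $E$ is \emph{$(L,\rho)$-thick} if $|E\cap(x+\Pi_L)|\ge\rho L^d$ for all $x\in\RR^d$. It is \emph{thick} if this holds for some $L,\rho>0$.
\end{definition}

\begin{definition}
The system \eqref{eq:sys} is \emph{globally stabilizable from $E$} if for every $a_0\in L^p$ there are an input $u$ and constants $C,\omega>0$ with
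\[
\|a(t)\|_p+\|u(t)\|_p\le C\euler^{-\omega t}\qquad(t\ge0).
\]
A state $a_0\in L^p$ is \emph{unrecoverable} if no input achieves $\|a(t)\|_p\to0$.
\end{definition}

\begin{definition}
A real kernel $k$ is \emph{entire} if it extends holomorphically to $\CC^d$ and $k_r(x)=\sup_{z\in\CC^d,|z|\le r}|k(x+z)|$ is integrable for every $r$. It is a \emph{Gaussian mixture} if
\[
k(x)=\int(4\pi\tau)^{-d/2}\euler^{-|x|^2/4\tau}\,\drm\nu(\tau)
\]
for a probability measure $\nu$ with compact support in $(0,\infty)$.
\end{definition}
Gaussian mixtures are entire, and so are the usual Mexican hats (differences of Gaussians, and polynomials times Gaussians). For a Gaussian mixture we denote by $j(x_1)=\int k(x)\,\drm x'$ its marginal. The Fourier transform $\hat j(\xi)=\int\euler^{-\tau\xi^2}\drm\nu(\tau)$ decreases strictly from $1$ to $0$ on $[0,\infty)$.

\begin{definition}
We call $F$ a \emph{sigmoid} if it is bounded and $F'$ is first strictly increasing and then strictly decreasing. It is \emph{bistable} if moreover $F'(0)>1$. By Rolle's theorem, a bistable sigmoid has exactly three fixed points $a_-<0<a_+$, and $F'(a_\pm)<1$. It is \emph{balanced} if
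\[
\cM(F):=\int_{a_-}^{a_+}(F(s)-s)\,\drm s=0 .
\]
\end{definition}

\subsection{Results from the literature}
We use three known theorems. The first is the multivariate Remez inequality \cite{bg}.
\begin{theorem}\label{thm:remez}
If $\Pi\subset\RR^d$ is a cube, $G\subseteq\Pi$ has positive measure and $\psi$ is a real polynomial of degree at most $n$, then $\sup_\Pi|\psi|\le(4d|\Pi|/|G|)^n\sup_G|\psi|$.
\end{theorem}
The second is global bifurcation; see \cite{rab} and \cite[Theorem II.3.3]{kiel}.
\begin{theorem}\label{thm:rab}
Let $\mathcal X$ be a Banach space and $T:\mathcal X\times\RR\to\mathcal X$ completely continuous, with $T(0,\cdot)=0$ and with a continuous derivative $D_QT$. Suppose that $\id-D_QT(0,t)$ is invertible for $t\ne t_0$ near $t_0$, and that its Leray--Schauder index changes at $t_0$. Let $\mathcal S$ be the closure of $\{(Q,t):Q=T(Q,t),\ Q\neq0\}$. Then $(0,t_0)\in\mathcal S$, and its component in $\mathcal S$ is unbounded or contains a point $(0,t_1)$ with $t_1\ne t_0$.
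\end{theorem}
The third provides traveling fronts \cite{em}; see also \cite{chen}.
\begin{theorem}\label{thm:front}
Let $j$ be smooth, positive and even, with $\int j=1$ and $j'\in L^1$. Let $G\in C^2$ with $G'>0$ have exactly three fixed points, with $G'<1$ at the outer ones and $G'>1$ at the middle one. Then there are $c\in\RR$ and an increasing $\varphi\in C^1(\RR)$, connecting the outer fixed points, such that $c\varphi'=-\varphi+j*G(\varphi)$. The sign of $c$ is that of the integral of $G(s)-s$ between the outer fixed points.
\end{theorem}

\subsection{Elementary estimates}
\begin{lemma}\label{lem:basic}
Let $k$ be a Gaussian mixture.
\begin{enumerate}
\item[(a)] Bounded sub- and supersolutions of $\dot v=N(v)$ that are ordered initially remain ordered. This persists if we add a term $\Psi(t,x,v(t,x))$ that is uniformly Lipschitz in its last argument, or replace $F(v)$ on $E$ by a constant.
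\item[(b)] If $w$ is bounded and $|\dot w+w|\le\Lambda K|w|+|h|$, then for every weight $\varpi=\euler^{-|\cdot-x_0|}$,
\[
\|\varpi w(t)\|_\infty\le\euler^{Ct}\Big(\|\varpi w(0)\|_\infty+\int_0^t\|\varpi h(s)\|_\infty\,\drm s\Big).
\]
\item[(c)] If $\Phi:\RR\to\RR$ is bounded and Lipschitz and has a limit at $-\infty$, then $K[\Phi(|\cdot|-R)]-(j*\Phi)(|\cdot|-R)\to0$ uniformly as $R\to\infty$.
\item[(d)] If $\chi$ has mean zero on each cube of a grid of mesh $L$, then $\|K(\chi\phi)\|_\infty\le CL\|\chi\|_\infty(\|\phi\|_\infty+\|\nabla\phi\|_\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Gronwall's lemma to the supremum of the positive part of the difference. For (b), apply it to $\|\varpi w\|_\infty$, using $\int k(y)\euler^{|y|}\drm y<\infty$. In (c), both terms tend to $\Phi(-\infty)$ uniformly on $|x|\le R/2$. For $|x|\ge R/2$ use $\big||x-y|-|x|+y\cdot x/|x|\big|\le|y|^2/R$ and the radial symmetry of $k$. For (d), apply the $L^1$ Poincar\'e inequality to $k(x-\cdot)\phi$ on each cube.
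\end{proof}

For lower bounds we remove the direct effect of the input. If $a$ solves \eqref{eq:sys}, then $\tilde a(t)=a(t)-\int_0^t\euler^{s-t}\1_Eu(s)\,\drm s$ equals $a$ on $E^c$ and satisfies
\begin{equation}\label{eq:tilde}
\partial_t\tilde a=-\tilde a+K\big[\1_{E^c}F(\tilde a)+\1_EF(a)\big].
\end{equation}
In particular, for bounded $F$ and $k\ge0$,
\begin{equation}\label{eq:influence}
|\partial_t\tilde a-N(\tilde a)|\le2\|F\|_\infty K\1_E\qquad\text{for every input.}
\end{equation}

\section{Stabilization along trajectories}\label{sec:track}
In this section the kernel may change sign. We first show that, as seen through $K$, any function can be imitated by one supported in $E$.

\begin{lemma}\label{lem:P}
Let $k$ be entire, $E$ be $(L,\rho)$-thick and $\varepsilon>0$. There is a linear operator $P$ such that $Pw$ vanishes on $E^c$, $Pw=w$ whenever $w$ vanishes on $E^c$, and for all $q\in[1,\infty]$,
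\[
\|P\|_{L^q\to L^q}\le C(k,L,\rho,\varepsilon),\qquad\|K(\id-P)\|_{L^q\to L^q}\le\varepsilon .
\]
\end{lemma}
\begin{proof}
Tile $\RR^d$ by cubes $\Pi$ of side $L$ and fix a degree $n$. Let $\psi$ be a polynomial of degree at most $n$. On at least half of $E\cap\Pi$, the function $\psi^2$ is at most twice its mean over $E\cap\Pi$. Theorem~\ref{thm:remez} therefore gives
\[
\sup_\Pi\psi^2\le\frac{B_n}{|\Pi|}\int_{E\cap\Pi}\psi^2,\qquad B_n=\frac2\rho\Big(\frac{8d}\rho\Big)^{2n}.
\]
On $\Pi$ define $P_0w=\1_E\pi$, where $\pi$ is the polynomial of degree at most $n$ with $\int_{E\cap\Pi}\pi\psi=\int_\Pi w\psi$ for all such $\psi$. Taking $\psi=\pi$ shows that $|P_0w|\le B_n|\Pi|^{-1}\int_\Pi|w|$ on $\Pi$. Hence $\|P_0\|_{L^q\to L^q}\le B_n$.

Let $c$ be the center of $\Pi$, let $y\in\Pi$, and put $\kappa=2(8d/\rho)^2$. Apply Cauchy's estimates to $\zeta\mapsto k(x-c-\zeta(y-c))$ on $|\zeta|\le\kappa$. They show that $k(x-y)$ differs from its Taylor polynomial of degree $n$ in $y$ about $c$ by at most
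\[
\kappa^{-n}k_{\kappa Ld}(x-c)\le\kappa^{-n}\inf_{y'\in\Pi}k_{2\kappa Ld}(x-y').
\]
On each cube, $w-P_0w$ is orthogonal to this polynomial. Summing over the cubes, we obtain
\[
|K(w-P_0w)|\le(1+B_n)\kappa^{-n}\,k_{2\kappa Ld}*|w| .
\]
Since $(1+B_n)\kappa^{-n}\to0$, Young's inequality gives $\|K(\id-P_0)\|\le\varepsilon$ for large $n$. Now set $Pw=\1_Ew+P_0(\1_{E^c}w)$.
\end{proof}

\begin{theorem}\label{thm:track}
Let $k$ be entire, $E$ be $(L,\rho)$-thick, $M\ge1$ and $\omega\in(0,1)$. There are an operator $P$ as in Lemma~\ref{lem:P} and constants $\gamma,\delta_0,C>0$, which depend on $E$ only through $(L,\rho)$, with the following property.

Let $A$ be continuous and piecewise $C^1$ in $L^\infty$, with $\|A\|_\infty,\|\dot A\|_\infty\le M$ and $\dot A=N(A)+\1_Eu_0+h$. Let $b$ solve
\begin{equation}\label{eq:feedback}
\dot b=N(b)+\1_Eu+g,\qquad u=u_0-\gamma P\big(F(b)-F(A)\big).
\end{equation}
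Let $q\in[1,\infty]$. Suppose that $b(0)-A(0)\in L^q$, that $g-h$ is piecewise continuous in $L^q\cap L^\infty$, and that both are bounded by $\delta_0$ in $L^\infty$. Then
\begin{equation}\label{eq:track}
\|b(t)-A(t)\|_q+\|u(t)-u_0(t)\|_q\le C\euler^{-\omega t}\|b(0)-A(0)\|_q+C\int_0^t\euler^{-\omega(t-s)}\|g(s)-h(s)\|_q\,\drm s .
\end{equation}
\end{theorem}
\begin{proof}
Take $P$ from Lemma~\ref{lem:P} with $\varepsilon=(1-\omega)/(2\Lambda)$, and write $\|\cdot\|=\|\cdot\|_q$. Put
\[
e=b-A,\quad w=F(b)-F(A),\quad y=\1_{E^c}e,\quad z=Pw,\quad m=g-h,
\]
so that $\dot e=-e+Kw-\gamma z+m$. We work on a time interval on which $\|e\|_\infty\le1$. There $c|e|\le|w|\le\Lambda|e|$, where $c=\min_{|s|\le M+1}F'(s)>0$. Since $\1_Ew=z-P(\1_{E^c}w)$, the quantities $\|e\|$ and $\|y\|+\|z\|$ are comparable.

From $Kw=Kz+K(\id-P)(\1_{E^c}w)$ we get, for the upper right derivative,
\[
D^+\|y\|\le-\tfrac{1+\omega}2\|y\|+\|k\|_1\|z\|+\|m\| .
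\]
Next, $\dot w=F'(b)\dot e+(F'(b)-F'(A))\dot A$, and $P$ fixes $F'(b)z$. Hence
\[
\dot z=-\gamma F'(b)z+P\big[F'(b)(-e+Kw+m)+(F'(b)-F'(A))\dot A\big].
\]
It follows that $D^+\|z\|\le-\gamma c\|z\|+C_1(\|y\|+\|z\|+\|m\|)$, with $C_1$ independent of $\gamma$.

Let $\vartheta=(1-\omega)/(2C_1)$ and choose $\gamma$ with $\gamma c\ge1+C_1+\|k\|_1/\vartheta$. Then $V=\|y\|+\vartheta\|z\|$ satisfies $D^+V\le-\omega V+2\|m\|$, which gives \eqref{eq:track}. If $\delta_0$ is small, the case $q=\infty$ shows that $\|e\|_\infty$ never reaches $1$.
\end{proof}

Theorem~\ref{thm:track} holds at every coupling. If $\inf F'>0$ and $A=0$, its proof needs no smallness of $e$. For such non-saturating $F$, the feedback $u=-\gamma PF(a)$ thus gives $\|a(t)\|_p\le C\euler^{-\omega t}\|a_0\|_p$ for all bounded $a_0\in L^p$, and by density for all $a_0\in L^p$. For a sigmoid the result is only local.

\section{Stabilizability of balanced fields}\label{sec:bal}
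Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k$ be a Gaussian mixture, $F$ a balanced bistable sigmoid and $1\le p<\infty$. Then \eqref{eq:sys} is globally stabilizable from $E$ if and only if $E$ is thick.

If $E$ is thick, any rate $\omega\in(0,1)$ and any amplitude bound $\|u(t)\|_\infty\le\varepsilon$, $\varepsilon>0$, may be prescribed. If $E$ is not thick, there is an unrecoverable state, and this is also true for unbalanced bistable sigmoids.
\end{theorem}

Until the proof of the theorem, the set $E$ plays no role. Fix $\delta\in(0,1)$. We write $O(\delta)$ for a quantity bounded by $\delta$ times a constant that depends only on $k$ and $F$. Constants $C_\delta$ may also depend on $\delta$. Choose $r_1$ with $\int_{|y|>r_1}k\le\delta$. Since $F$ is bounded and Lipschitz,
\begin{equation}\label{eq:local}
v-w=O(\delta)\text{ on }B(x,r_1)\quad\Longrightarrow\quad KF(v)(x)-KF(w)(x)=O(\delta).
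\end{equation}

Let $Y$ be the Banach space of functions in $L^p\cap L^\infty$ that tend to $0$ at infinity. A \emph{near-equilibrium} is a bounded function $v$ with $N(v)=O(\delta)$. An \emph{admissible path} is a continuous, piecewise $C^1$ map $A:[0,T]\to Y$, $T\geq1$, with $\dot A=N(A)+O(\delta)$.

\begin{proposition}\label{prop:path}
Every $v\in Y$ with $a_--\delta\le v\le a_++\delta$ is joined to $0$ by an admissible path.
\end{proposition}

Two remarks will be used in the proof. First, a jump of size $O(\delta)$ between consecutive admissible paths can be removed by adding a correction that decays linearly during one unit of time. We do so at most three times. Second, let $(S_\tau)_{0\le\tau\le1}\subset Y$ be a family of near-equilibria that is $C_1$-Lipschitz in $L^\infty$. Take $n=\lceil C_1/\delta\rceil$ and interpolate linearly between the $S_{i/n}$ in unit time steps. This gives an admissible path of duration $n$, in either direction.

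\subsection{Periodic stripes}
We first connect the rest state to widely spaced stripes. This is the only place where balance is used.

\begin{lemma}\label{lem:stripes}
There are $r_0>0$ and a smooth nondecreasing $\varphi$, with $\varphi(s)=a_\pm$ for $\pm s\ge r_0$, such that $\varphi(x_1)$ is a near-equilibrium and the following holds. For every sufficiently large $\ell_1$ there are Lipschitz functions $Q:\RR\times[0,2]\to[a_-,a_+]$ and $\ell:[0,2]\to(0,\infty)$, with $Q$ even and $2$-periodic in its first argument, such that:
\begin{enumerate}
\item[(i)] $Q(x_1/\ell(\lambda),\lambda)$ is a near-equilibrium for each $\lambda$;
\item[(ii)] $\ell(0)=\ell_1$, $\ell\le\ell_1$ on $[0,1]$, and $\ell(\lambda)=\lambda\ell_1$ on $[1,2]$;
\item[(iii)] $Q(\cdot,0)=0$, and $Q(x_1/\ell_1,1)=\bar S(x):=\varphi\big(\dist(x_1,2\ell_1\ZZ)-\ell_1/2\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal X$ be the space of even $2$-periodic $C^2$ functions. Put $J_\ell Q(\theta)=\int j(y)Q(\theta-y/\ell)\,\drm y$. The function $Q(x_1/\ell)$ is an equilibrium exactly when
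\begin{equation}\label{eq:periodic}
Q=J_\ell F(Q).
\end{equation}

\paragraph{Monotone solutions} Suppose that $Q\in\mathcal X$ solves \eqref{eq:periodic} and is nonconstant and nondecreasing on $[0,1]$. As $j>0$, we have $\max Q<F(\max Q)$ and $\min Q>F(\min Q)$. This forces
\[
a_-<Q(0)<0<Q(1)<a_+ .
\]
The derivative $\phi=Q'$ is odd and solves $\phi=J_\ell(F'(Q)\phi)$. On odd $2$-periodic functions, $J_\ell=\int\euler^{\tau\Delta/\ell^2}\drm\nu(\tau)$, where $\Delta$ is the Dirichlet Laplacian on $(0,1)$. By the strong maximum principle and Hopf's lemma,
\begin{equation}\label{eq:strict}
Q'>0\text{ on }(0,1),\qquad Q''(0)>0>Q''(1).
\end{equation}
Let $\psi_I\ge0$ be the first Dirichlet eigenfunction of an interval $I\subseteq(0,1)$, extended by zero. Domain monotonicity of the heat kernel gives $J_\ell\psi_I\ge\hat j(\pi/(\ell|I|))\psi_I$ on $(0,1)$, with equality for $I=(0,1)$. Testing the equation for $\phi$ against $\psi_I$ yields
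\begin{equation}\label{eq:test}
\hat j\Big(\frac\pi{\ell|I|}\Big)\inf_IF'(Q)\le1\le\hat j\Big(\frac\pi\ell\Big)\max F'(Q).
\end{equation}

\paragraph{An unbounded branch} The linearization of the right side of \eqref{eq:periodic} at $0$ has the simple eigenvalues $F'(0)\hat j(n\pi/\ell)$, $n\ge0$, with eigenfunctions $\cos n\pi\theta$. Define $\ell_0$ by $F'(0)\hat j(\pi/\ell_0)=1$. Exactly one eigenvalue crosses $1$ at $\ell_0$. So Theorem~\ref{thm:rab} applies, with parameter $\log\ell$. Let $\mathcal C$ be the component of $(0,\ell_0)$ in $\mathcal S$.

Let $\mathcal G\subseteq\mathcal S$ consist of $(0,\ell_0)$ and of all solutions that are nonconstant and monotone on $[0,1]$. This set is closed. Indeed, if such solutions converge to a constant $c$, then $F(c)=c$, and \eqref{eq:test} gives $\hat j(\pi/\ell)F'(c)=1$. Hence $c=0$ and $\ell=\ell_0$.

The set $\mathcal G$ is also open in $\mathcal S$. At nonconstant solutions this follows from \eqref{eq:strict}. Suppose that nonzero solutions $(Q_n,\ell_n)$ tend to $(0,\ell_0)$. By compactness, a subsequence of $Q_n/\|Q_n\|_{\mathcal X}$ converges in $\mathcal X$ to a nonzero multiple of $\cos\pi\theta$, and so is eventually monotone. Thus all nonzero solutions near $(0,\ell_0)$ lie in $\mathcal G$, and so do their limits.

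Consequently $\mathcal C\subseteq\mathcal G$. It contains no second trivial solution, so it is unbounded. By \eqref{eq:test}, $\ell$ is bounded away from $0$ on $\mathcal C$, and then \eqref{eq:periodic} bounds $Q$ in $\mathcal X$. Hence $\mathcal C$ contains solutions $(Q_n,\ell_n)$, $n\geq2$, with $\ell_n\to\infty$. As $\mathcal C$ is invariant under $Q\mapsto Q(\cdot+1)$, we may take them increasing on $[0,1]$.

\paragraph{Long periods} Let $U_n(x)=Q_n(x/\ell_n)$, and let $\xi_n\in(0,\ell_n)$ be its zero. Since $U_n=j*F(U_n)$, all derivatives are uniformly bounded. Choose $\varepsilon_0>0$ with $F'\ge1+\varepsilon_0$ on $[-\varepsilon_0,\varepsilon_0]$. By \eqref{eq:test}, the intervals $\{x\in[0,\ell_n]:|U_n(x)|\le\varepsilon_0\}$ have bounded length.

We claim that $\xi_n\to\infty$. Otherwise a subsequence of $U_n$ converges locally to an even solution $U$ that is nondecreasing on $[0,\infty)$, with $a_-\le U(0)\le0$. The limit $U(\infty)$ is a fixed point of $F$ not smaller than $\varepsilon_0$, so it equals $a_+$. We exclude $U$ by a Hamiltonian identity (compare \cite{bs}). Put $m=F(U)$ and $\Gamma(x)=-\operatorname{sgn}(x)\int_{|x|}^\infty j$. Then $U-m=j*m-m=\Gamma*m'$. Since $\Gamma$ is odd,
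\[
\int_{U(0)}^{a_+}(s-F(s))F'(s)\,\drm s=\int_0^\infty(U-m)m'\,\drm x=\int_0^\infty\!\!\int_{-\infty}^0\Gamma(x-y)m'(y)m'(x)\,\drm y\,\drm x>0 .
\]
On the other hand, $(s-F)(1-F')$ has integral zero over $[a_-,a_+]$. The integral of $(s-F)F'$ over $[a_-,a_+]$ is therefore $-\cM(F)=0$. The integrand is nonnegative on $[a_-,0]$, so the left side above is at most $0$. This contradiction proves the claim. Applying it to $-F(-\cdot)$ and $-U_n(\ell_n-\cdot)$ gives $\ell_n-\xi_n\to\infty$.

A subsequence of $U_n(\xi_n+\cdot)$ therefore converges locally uniformly to a nondecreasing equilibrium with limits $a_\pm$. Choose $\varphi$ and $r_0$ as in the statement, with $\varphi$ within $\delta$ of this equilibrium. Put
\[
U_{\xi,\ell}(x)=\varphi(\dist(x,2\ell\ZZ)-\xi),\qquad\xi\ge r_0+r_1,\quad\ell-\xi\ge r_0+r_1 .
\]
On each interval of length $2r_1$, this function agrees with a translate of $\varphi(\pm\,\cdot)$. By \eqref{eq:local} it is a near-equilibrium. By monotonicity, $|U_n-U_{\xi_n,\ell_n}|\le2\delta$ for some large $n$, which we fix.

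\paragraph{The path} The pairs $(Q,\ell)$ with $a_-<Q<a_+$ and $\|Q-J_\ell F(Q)\|_\infty<\delta$ form an open subset of $\mathcal X\times(0,\infty)$ that contains $\mathcal C$. So it contains a polygon from $(0,\ell_0)$ to $(Q_n,\ell_n)$. Let $\ell_1$ exceed all values of $\ell$ on this polygon. For $\lambda\in[0,1]$ we concatenate four paths:
\begin{enumerate}
\item the segment from $(0,\ell_1)$ to $(0,\ell_0)$;
\item the polygon;
\item the segment from $U_n$ to $U_{\xi_n,\ell_n}$, with $\ell=\ell_n$;
\item the functions $U_{\xi,\ell}$, with $(\xi,\ell)$ moving linearly to $(\ell_1/2,\ell_1)$.
\end{enumerate}
For $\lambda\in[1,2]$ we take $U_{\lambda\ell_1/2,\lambda\ell_1}$.
\end{proof}

By Lemma~\ref{lem:basic}(c) we can fix $r_2>r_0$ such that the \emph{droplets}
\[
\varphi(|x-c|-r_2)\quad\text{and}\quad\varphi(r_2-|x-c|),\qquad c\in\RR^d,
\]
are near-equilibria. We then fix $\ell_1\ge\max\{1,6r_2,2(r_0+r_1)\}$, together with $Q$ and $\ell$.

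\subsection{Modulated stripes}
We now let the parameter $\lambda$ vary in space. Let $\lambda:\RR\times\RR^{d-1}\to[0,2]$ be Lipschitz with compact support. Define the pattern $S[\lambda]$ by
\[
X(\theta,x')=\int_0^\theta\ell(\lambda(\vartheta,x'))\,\drm\vartheta,\qquad S[\lambda]\big(X(\theta,x'),x'\big)=Q\big(\theta,\lambda(\theta,x')\big).
\]
It is continuous and has compact support. Let $\epsilon(\lambda)$ be the larger of the Lipschitz constants of $\lambda$ and of the map $x'\mapsto\lambda(\cdot,x')\in L^1(\RR)$. If $d=1$, the variable $x'$ is absent.

\begin{lemma}\label{lem:mod}
If $\epsilon(\lambda)\le1$, then $\|N(S[\lambda])\|_\infty\le O(\delta)+C_\delta\epsilon(\lambda)$. Moreover, $\tau\mapsto S[\tau\lambda]$ is Lipschitz from $[0,1]$ to $L^\infty$, with constant at most $C_\delta(1+\sup_{x'}\int\lambda(\theta,x')\,\drm\theta)$.
\end{lemma}
\begin{proof}
Let $x=(X(\theta,x'),x')$, $y=(X(\vartheta,y'),y')$, $\lambda_0=\lambda(\theta,x')$ and $\epsilon=\epsilon(\lambda)$. Then
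\[
\Big|y_1-x_1-\int_\theta^\vartheta\ell(\lambda(s,x'))\,\drm s\Big|\le C_\delta\epsilon|y'-x'| .
\]
Since $\ell$ is bounded below, $|\vartheta-\theta|\le C_\delta|y-x|$. Hence both $|y_1-x_1-\ell(\lambda_0)(\vartheta-\theta)|$ and $|\lambda(\vartheta,y')-\lambda_0|$ are at most $C_\delta\epsilon(|y-x|+|y-x|^2)$. It follows that
\[
\Big|S[\lambda](y)-Q\Big(\theta+\frac{y_1-x_1}{\ell(\lambda_0)},\lambda_0\Big)\Big|\le C_\delta\epsilon\,(|y-x|+|y-x|^2).
\]
Integration against $k(x-y)$ and Lemma~\ref{lem:stripes}(i) give the first claim.

Replacing $\tau$ by $\tau'$ changes $X$ by at most $C_\delta|\tau-\tau'|\int\lambda\,\drm\theta$. The phase $\theta$ of a given point $x$ changes by at most $C_\delta$ times this amount. The second claim follows because $Q$ and $\lambda$ are Lipschitz.
\end{proof}

\subsection{Repairing a pattern}
The next lemma shows that a small forcing can restore wide stripes in a bounded region.

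\begin{lemma}\label{lem:repair}
Let $\Omega\subset\RR$ be open and nonempty. Assume that its complement is nonempty and that all components of both sets have length at least $2r_2$. Let $s$ be the signed distance to $\partial\Omega$, positive in $\Omega$, and put
\[
Z(x)=\varphi(s(x_1)),\qquad\mathcal C_\pm=\{c\in\RR^d:\pm s(c_1)\ge r_2\}.
\]
Let $H\subset\RR^d$ and $l\ge1$. Suppose that each point of $\mathcal C_\pm$ is joined within $\mathcal C_\pm$, by a segment of length at most $l$, to a point at distance at least $2r_2$ from $H$. Let $a_--2\delta\le w_0\le a_++2\delta$, with $w_0=Z$ outside $H$.

Then there are $T\le C_\delta l$ and $w\in C^1([0,T];L^\infty)$ with $w(0)=w_0$ and $\dot w=N(w)+O(\delta)$, such that $|w(t,x)-Z(x)|\le2\delta$ whenever $t=T$ or $\dist(x,H)\ge4r_2$.
\end{lemma}
\begin{proof}
Let $\sat(s)=\max\{-1,\min\{1,s\}\}$, and solve
\[
\dot w=N(w)-C_2\delta\sat\Big(\frac{w-Z}{2\delta}\Big),\qquad w(0)=w_0 .
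\]
By comparison with a constant, $w\le a_++2\delta$. Let $c(t)\in\mathcal C_-$ move with speed at most $\delta/\|\varphi'\|_\infty$, and put
\[
\bar w(t,x)=\varphi(|x-c(t)|-r_2)+2\delta .
\]
Since $s$ is $1$-Lipschitz, $\bar w\ge Z+2\delta$, so the saturation term equals $1$ at $\bar w$. Also $\partial_t\bar w-N(\bar w)=O(\delta)$. Thus $\bar w$ is a supersolution if $C_2=C_2(k,F)$ is large. If $\dist(c(0),H)\ge2r_2$, then $\bar w(0)=a_++2\delta$ on $H$. So $\bar w(0)\ge w_0$, and $w\le\bar w$ by Lemma~\ref{lem:basic}(a).

Fix $x$. If $s(x_1)\ge r_0$, then $Z(x)=a_+$ and $w\le Z+2\delta$ at $x$ for all times. Otherwise there is $c\in\mathcal C_-$ with $|x-c|\le2r_2$ and $\varphi(|x-c|-r_2)=Z(x)$. Namely, take $c=x$ if $x\in\mathcal C_-$, and the nearest point of $\mathcal C_-$ if not. If $\dist(x,H)\ge4r_2$, the constant choice $c(t)=c$ gives $w\le Z+2\delta$ at $x$ for all times. In general we move along the given segment and arrive at $c$ at time $T=1+l\|\varphi'\|_\infty/\delta$.

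The lower bounds follow in the same way from $\varphi(r_2-|x-c(t)|)-2\delta$ with $c(t)\in\mathcal C_+$.
\end{proof}

\subsection{Construction of the path}
\begin{proof}[Proof of Proposition~\ref{prop:path}]
We use two patterns. One is a large patch of stripes in the shape of a double cone. The other is the same patch with its interior at rest.

\paragraph{The shell} Write $[s]=\min\{1,\max\{0,s\}\}$. For small $\eta>0$ and $R\geq2$, put
\[
\sigma(\theta,x')=\eta|\theta|+\eta^2|x'|-R,\qquad\Sigma(x)=\sigma(x_1/\ell_1,x'),
\]
and define
\[
\lambda_\full=[8-\sigma],\qquad\lambda_\shell=\min\{[\sigma],[8-\sigma]\}+D(x')\max\{0,1-|\sigma-2|\},
\]
where
\[
D(x')=\int_{[\sigma(0,x')]}^1\Big(1-\frac{\ell(s)}{\ell_1}\Big)\drm s\in[0,1].
\]
The term with $D$ widens some stripes, to make up for the shorter periods in the layer $0\le\sigma\le1$.

The gradients of both functions are at most $C\eta$, and their $x'$-derivatives are at most $C\eta^2$. For each $x'$, these derivatives are supported in a set of $\theta$ of measure at most $16/\eta$. Hence $\epsilon(\lambda_\full),\epsilon(\lambda_\shell)\le C\eta$ with an absolute constant $C$. By Lemma~\ref{lem:mod} we can fix $\eta$, \emph{independently of $R$}, such that $S[\tau\lambda_\full]$ and $S[\tau\lambda_\shell]$ are near-equilibria for all $\tau\in[0,1]$. We also require $1/\eta\ge8(r_1+r_2+1)$. Then $\Sigma$ varies by at most $1$ over distances up to $4(r_1+r_2)$.

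Let $S_\full=S[\lambda_\full]$ and $S_\shell=S[\lambda_\shell]$. We claim that
\begin{equation}\label{eq:zones}
S[\tau\lambda_\shell]=0\text{ on }\{\Sigma\le0\},\qquad S_\full=\bar S\text{ on }\{\Sigma\le7\},\qquad S_\shell=S_\full\text{ on }\{\Sigma\ge3\}.
\end{equation}
The first two statements follow from $\ell(0)=\ell(1)=\ell_1$. For the third, fix $x'$. If $\sigma(0,x')\ge1$, then $D(x')=0$ and the two functions $\lambda$ coincide on this line. If not, let $\theta>0$ with $\sigma(\theta,x')=3$. By Lemma~\ref{lem:stripes}(ii), the function $X$ of the shell satisfies
\[
\eta\big(X(\theta,x')-\ell_1\theta\big)=\int_{[\sigma(0,x')]}^1(\ell(s)-\ell_1)\,\drm s+\ell_1D(x')\int_1^3(1-|s-2|)\,\drm s=0 .
\]
So the two functions $X$ agree at this $\theta$. Beyond it the two functions $\lambda$ agree. Together with evenness in $\theta$, this proves \eqref{eq:zones}.

\paragraph{Enclosing the activity} We have $\int\lambda_\shell\,\drm\theta\le32/\eta$. By Lemma~\ref{lem:mod}, the family $S[\tau\lambda_\shell]$ gives an admissible path $W$ from $0$ to $S_\shell$, whose duration $T_1$ can be taken \emph{independent of $R$}. It vanishes on $\{\Sigma\le0\}$.

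Let $v(t)$ solve $\dot v=N(v)$ with $v(0)=v$. It is continuous in $Y$, and it stays between $a_--\delta$ and $a_++\delta$. Now choose $R$ so large that $|v(t)|\le\delta$ on $\{\Sigma\ge-1\}$ for all $t\le T_1$. On each ball of radius $r_1$, either $W=0$ or $|v(t)|\le\delta$. By \eqref{eq:local}, $v(t)+W(t)$ is an admissible path. Its endpoint $v_1$ lies between $a_--\delta$ and $a_++\delta$, and it is within $\delta$ of $S_\full$ on $\{\Sigma\ge3\}$.

\paragraph{Ordering the interior} We apply Lemma~\ref{lem:repair} with $w_0=v_1$ on $\{\Sigma\le3\}$ and $w_0=\bar S$ elsewhere. Let $\bar\Omega=\{x_1:\dist(x_1,2\ell_1\ZZ)>\ell_1/2\}$.

If $d\ge2$, take $\Omega=\bar\Omega$ and $H=\{\Sigma\le3\}$, so that $Z=\bar S$. Segments parallel to the $x_2$-axis stay in $\mathcal C_\pm$. The hypothesis thus holds with $l\le C_\delta R$.

If $d=1$, let $x_*$ be the largest point of $2\ell_1\ZZ$ with $\Sigma(x_*)\le4$. Take $\Omega=\bar\Omega\setminus[-x_*,x_*]$ and $H=\{|x|\le x_*-2r_2\}$. Then $H\supseteq\{\Sigma\le3\}$, and $Z=\bar S$ outside $H$ because $\ell_1\ge6r_2$. The interval $[-x_*,x_*]$ lies in $\mathcal C_-$. Its endpoints, and all other points of $\mathcal C_\pm$, are at distance at least $2r_2$ from $H$. The hypothesis holds again with $l\le C_\delta R$.

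In both cases $H\subseteq\{\Sigma\le4\}$. Hence $|w(t)-S_\full|\le2\delta$ on $\{5\le\Sigma\le7\}$ at all times. Put
\[
A(t)=w(t)\text{ on }\{\Sigma\le6\},\qquad A(t)=S_\full\text{ on }\{\Sigma>6\}.
\]
Then $A-w=O(\delta)$ on $\{\Sigma\le7\}$ and $A-S_\full=O(\delta)$ on $\{\Sigma\ge5\}$. By \eqref{eq:local}, $A$ is an admissible path. It starts within $\delta$ of $v_1$. It ends within $2\delta$ of $S_\full$ if $d\ge2$, and within $2\delta$ of $S_\full(\max\{|x|,x_*\})$ if $d=1$.

\paragraph{Compressing the stripes} If $d\ge2$, the family $S[\tau\lambda_\full]$ gives an admissible path from $S_\full$ to $0$.

If $d=1$, let $S'(x)=S_\full(x_*+|x|)$. Since $Q$ is even and $2$-periodic, $S'=S[\lambda']$ with $\lambda'(\theta)=[8-\Sigma(x_*)-\eta|\theta|]$. Also $S'=a_-$ on $[-r_1,r_1]$. For $0\le\xi\le x_*$, the function $S'(\max\{|x|-\xi,0\})$ agrees on each interval of length $2r_1$ with a translate of $S'$ or with the constant $a_-$. These functions are therefore near-equilibria, and they depend on $\xi$ in a Lipschitz way. They lead from $S_\full(\max\{|x|,x_*\})$ to $S'$. The family $S[\tau\lambda']$ then leads to $0$.

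In both cases the whole path has duration at most $C_\delta R$.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the two directions in turn.

\paragraph{Sufficiency} Let $E$ be thick and $a_0\in L^p$. As $a_0$ may be unbounded, we work with $b(t)=a(t)-\euler^{-t}a_0$. It satisfies $b(0)=0$ and
\begin{equation}\label{eq:b}
\dot b=N(b)+\1_Eu+g,\qquad g=K\big(F(b+\euler^{-t}a_0)-F(b)\big).
\end{equation}
Since $K$ maps $L^p$ boundedly into $Y$, we have $\|g(t)\|_p+\|g(t)\|_\infty\le C\euler^{-t}\|a_0\|_p$ for every input.

An admissible path that starts between $a_--1$ and $a_++1$ satisfies $\|A\|_\infty,\|\dot A\|_\infty\le M$ with $M=M(k,F)$, by Duhamel's formula. Take $\delta_0$ from Theorem~\ref{thm:track} for this $M$ and the prescribed $\omega$, and let $\delta$ be small compared with $\delta_0$ and $\varepsilon$.

At first we set $u=0$. Then $b(t)\in Y$. Compare $b$ with the solutions of the scalar equations $\dot y=F(y)-y\pm C\euler^{-t}\|a_0\|_p$. This gives a time $t_0$ such that $a_--\delta\le b(t_0)\le a_++\delta$, and $\|g(t)\|_\infty\le\delta$ for $t\ge t_0$.

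From time $t_0$ on, let $A$ be the path of Proposition~\ref{prop:path} starting at $b(t_0)$, continued by $0$. Apply the feedback \eqref{eq:feedback} with $u_0=0$. The residual $h=\dot A-N(A)$ is $O(\delta)$, is bounded in $L^p$, and vanishes after a finite time. For $q=\infty$, estimate \eqref{eq:track} gives $\|u(t)\|_\infty\le\varepsilon$. For $q=p$ it gives $\|b(t)\|_p+\|u(t)\|_p\le C\euler^{-\omega t}$, and the same bound follows for $a$.

\paragraph{Necessity} Let $F$ be any bistable sigmoid and let $E$ not be thick. There are points $y_n$ with $|E\cap B(y_n,n)|\le1/n$, and therefore
\begin{equation}\label{eq:holes}
\|\euler^{-|\cdot-y_n|}K\1_E\|_\infty\le C\int_E\euler^{-|y-y_n|}\,\drm y\to0 .
\end{equation}
Let $\psi(x)=\prod_i\cos(\pi x_i/l)$ on $\Pi_l$ and $\psi=0$ elsewhere. Domain monotonicity of the heat kernel gives $K\psi\ge\hat j(\pi\sqrt d/l)\psi$. As $F'(0)>1$, for large $l$ there are $\varepsilon_0,\gamma_0>0$ with $KF(s\psi)\ge(1+\gamma_0)s\psi$ for $0\le s\le\varepsilon_0$. So $\varepsilon_0\euler^{\gamma_0(t-m)}\psi$ is a subsolution of the free equation for $t\le m$. Put
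\[
a_0=\varepsilon_0\sum_{m\ge1}\euler^{-\gamma_0m}\psi(\cdot-y_{n_m})\in L^p\cap L^\infty .
\]
At time $m$, the free solution is at least $\varepsilon_0\psi(\cdot-y_{n_m})$. By \eqref{eq:influence}, \eqref{eq:holes} and Lemma~\ref{lem:basic}(b), we can choose $n_m\to\infty$, independently of $a_0$ and $u$, such that $\tilde a(m)$ is within $\varepsilon_0/4$ of the free solution on $y_{n_m}+\Pi_l$. Then $a(m)\ge\varepsilon_0/4$ on $\{\psi(\cdot-y_{n_m})\ge1/2\}\setminus E$. The measure of this set is bounded below for large $m$, so $a_0$ is unrecoverable.
\end{proof}

For a given control set, the conclusion survives small changes of the model. In particular, it holds for Mexican hats with sufficiently weak inhibition.

\begin{corollary}\label{cor:robust}
Let $k$ and $F$ be as in Theorem~\ref{thm:main}, and let $E$ be thick. There is $\varepsilon_1>0$ such that the field with a Schwartz kernel $\tilde k$ and a transfer function $\tilde F$, $\tilde F(0)=0$, is globally stabilizable from $E$ whenever $\|\tilde k-k\|_1+\|\tilde F-F\|_{C^1}\le\varepsilon_1$.
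\end{corollary}
\begin{proof}
Write the perturbed system in the form \eqref{eq:b}. Besides a term that decays like $\euler^{-t}$, the disturbance $g$ now contains $g_1=\tilde k*\tilde F(b)-KF(b)$. It satisfies $\|g_1\|_\infty\le C\varepsilon_1$ and $\|g_1\|_p\le C\varepsilon_1\|b\|_p$. If $\varepsilon_1$ is small compared with $\delta$, the first bound allows us to choose $t_0$ and to track the path as before. Once $A=0$, the second bound, \eqref{eq:track} and Gronwall's lemma give decay at the rate $\omega-C\varepsilon_1$.
\end{proof}

We next determine the length of the transient.

\begin{proposition}\label{prop:time}
Let $k$ and $F$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $E$ is thick and $|a_0|\le m\1_{B(0,r)}$, the input above achieves $\|a(t)\|_\infty\le C\euler^{-\omega(t-T)}$ for $t\ge T=C(1+r)$, with $C$ independent of $r$.
\item[(ii)] Let $c=a_+/2$ and suppose that $2\|F\|_\infty\|K\1_E\|_\infty\le F(c)-c$, as is the case for suitable periodic sets of small density. If $a_0=c\1_{B(0,r)}$ and $r$ is large, then for every input $a(t)\ge c/2$ on $B(0,r/2)\setminus E$ for $t\le r/C$.
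\end{enumerate}
\end{proposition}
\begin{proof}
(i) Here $\|g(t)\|_\infty\le\Lambda m\euler^{-t}$, so $t_0$ can be chosen independently of $r$. We have $|F(a)|\le\Lambda|b|+\|F\|_\infty\1_{B(0,r)}$. Lemma~\ref{lem:basic}(b) therefore bounds $b(t_0)$, and its free evolution up to time $T_1$, by $C\euler^{r-|x|}$. So we can take $R=C(1+r)$, and the path has duration at most $C_\delta R$. Now use \eqref{eq:track} with $q=\infty$.

(ii) By \eqref{eq:influence}, $\tilde a$ dominates the solution of $\dot w=N(w)-(F(c)-c)$ with $w(0)=a_0$. The constant $c$ solves the same equation. Lemma~\ref{lem:basic}(b) gives $|w(t,x)-c|\le c\,\euler^{Ct+|x|-r}$.
\end{proof}

For the sets in (ii), no estimate $\|a(t)\|_p\le C\euler^{-\omega t}\|a_0\|_p$ can hold with $C$ and $\omega$ independent of $a_0$. The same comparison shows that the constant state $c$ cannot be brought to rest. Thus Theorem~\ref{thm:main} is false for $p=\infty$.

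\section{Stabilizability of unbalanced fields}\label{sec:unbal}
Let $F$ be a bistable sigmoid with $\cM(F)\ne0$. Replacing $a$ by $-a$ and $F$ by $-F(-\cdot)$ if necessary, we assume that $\cM(F)>0$. Put $\underline F=\inf F$ and
\[
F_\beta=(1-\beta)F+\beta\underline F,\qquad0\le\beta\le1 .
\]
This is the mean firing rate of tissue in which a fraction $\beta$ of the neurons is silenced.

The number $\max_{s\ge0}(F_\beta(s)-s)$ decreases strictly in $\beta$ and vanishes at some $\beta_1\in(0,1)$. Also $F_\beta(s)<s$ on $(a_-,0)$. For $\beta<\beta_1$, the function $F_\beta$ therefore has exactly three fixed points. By Rolle's theorem, its slope is less than $1$ at the outer ones and greater than $1$ at the middle one. The middle one, $z(\beta)\geq0$, is a $C^1$ function of $\beta$ with $z(0)=0$.

Let $\cM(F_\beta)$ be the integral of $F_\beta(s)-s$ between the outer fixed points. It is continuous and strictly decreasing in $\beta$. As $\beta\to\beta_1$, the positive area tends to zero while the negative area does not. So the following definition makes sense.

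\begin{definition}
The \emph{critical density} is the unique $\rho_*\in(0,\beta_1)$ with $\cM(F_{\rho_*})=0$.
\end{definition}

\begin{theorem}\label{thm:unbal}
Let $k$ be a Gaussian mixture, $F$ a bistable sigmoid that is not balanced, and $1\le p<\infty$.
\begin{enumerate}
\item[(i)] If $\rho>\rho_*$, there is $L_0>0$ such that \eqref{eq:sys} is globally stabilizable from every $(L,\rho)$-thick set with $L\le L_0$.
\item[(ii)] If $0<\rho<\rho_*$, then for every $L>0$ there is an $(L,\rho)$-thick set for which some bounded, compactly supported state is unrecoverable.
\item[(iii)] There is a radius $R_0$ such that a state of this kind exists for every set $E$ that misses a ball of radius $R_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i) we use part of the input to balance the field on a large ball, and then apply Proposition~\ref{prop:path}.

\paragraph{A path for the averaged equation} Fix $\delta$. Let $u=0$ up to a time $t_0$ after which the term $g$ in \eqref{eq:b} satisfies $\|g\|_\infty\le\delta$. Put $v=b(t_0)\in Y$. By Duhamel's formula, $\|v\|_\infty\le\|F\|_\infty$ and $\|\nabla v\|_\infty\le\|\nabla k\|_1\|F\|_\infty$. Reset the time to $0$.

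The function $F_*(s)=F_{\rho_*}(z(\rho_*)+s)-z(\rho_*)$ is a balanced bistable sigmoid. We construct $\beta(t)\in[0,\rho_*]$ and $B(t)\in Y$ on an interval $[0,T]$, with $B(0)=v$ and
\begin{equation}\label{eq:B}
\dot B=-B+KF_\beta(z(\beta)+B)-z(\beta)+O(\delta),
\end{equation}
in four stages.
\begin{enumerate}
\item Raise $\beta$ from $0$ to $\rho_*$ with slope $\delta$, and solve \eqref{eq:B} without the error term.
\item Continue with $\beta=\rho_*$ until $B$ is within $\delta$ of the interval between the outer fixed points of $F_*$. This happens in finite time, by comparison with spatially constant solutions.
\item Follow the path of Proposition~\ref{prop:path} for $F_*$ to $B=0$.
\item Lower $\beta$ to $0$ with slope $\delta$, keeping $B=0$.
\end{enumerate}

Choose $R$ such that $|B(t,x)|\le\delta$ for $|x|\ge R$ and all $t$. Let $\zeta:\RR^d\to[0,1]$ have compact support, with $\zeta=1$ on $B(0,R+2r_1)$ and $|\nabla\zeta|\le\delta$. Put $\bar\beta(t,x)=\beta(t)\zeta(x)$ and $V=z(\bar\beta)+B$. Then $V(0)=v$, $V(T)=0$ and
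\begin{equation}\label{eq:V}
\dot V=-V+K[F_{\bar\beta}(V)]+O(\delta).
\end{equation}
For $|x|\le R+r_1$ this follows from \eqref{eq:B}, from $\partial_tz(\bar\beta)=O(\delta)$, and from the choice of $r_1$. For larger $|x|$ we have $\dot B(x)=O(\delta)$, and $F_{\bar\beta}(V)=z(\bar\beta)+O(\delta)$ on $B(x,r_1)$. It remains to note that $Kz(\bar\beta)=z(\bar\beta)+O(\delta)$, because $\nabla z(\bar\beta)=O(\delta)$.

By \eqref{eq:V} and Duhamel's formula, $V(t)$ is within $O(\delta)$ of a function whose supremum and Lipschitz constant are bounded in terms of $k$ and $F$ alone.

\paragraph{Realization on the control set} Let $E$ be $(L,\rho)$-thick with $L\le1$. On each cube $\Pi$ of a grid of mesh $L$, put $\Theta=\1_E|\Pi|/|E\cap\Pi|$. Then $0\le\Theta\le1/\rho$, and $\Theta-1$ has mean zero on each cube. Since $\Theta\bar\beta\le\rho_*/\rho<1$, the values of $F_{\Theta\bar\beta}(V)$ lie in a compact subinterval of $F(\RR)$ that depends only on $k,F,\rho$. We can thus define
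\[
A=F^{-1}\big(F_{\Theta\bar\beta}(V)\big).
\]
This is a continuous, piecewise $C^1$ path in $Y$ from $v$ to $0$. It satisfies $\|A\|_\infty,\|\dot A\|_\infty\le M(k,F,\rho)$, and $A=V$ on $E^c$. By Lemma~\ref{lem:basic}(d),
\[
\big|KF(A)-K[F_{\bar\beta}(V)]\big|=\big|K\big[(\Theta-1)\bar\beta\,(F(V)-\underline F)\big]\big|\le C(k,F)\frac{\delta+L}\rho .
\]
Put $u_0=\1_E(\dot A-N(A))$ and $h=\1_{E^c}(\dot A-N(A))$. By \eqref{eq:V}, $\|h\|_\infty\le C(k,F)(\delta+L)/\rho$.

Finally, $E$ is $(1,2^{-d}\rho)$-thick, because a unit cube contains $\lfloor1/L\rfloor^d$ disjoint cubes of side $L$. The threshold $\delta_0$ of Theorem~\ref{thm:track}, with $\omega=1/2$, can therefore be taken independent of $L$. Choose $\delta$ and $L_0$ so small that $\|g-h\|_\infty\le\delta_0$. Tracking $A$, continued by $0$, proves (i) as in the proof of Theorem~\ref{thm:main}.

\paragraph{Barriers} Suppose that $\underline a$ is bounded and continuous, positive somewhere, negative outside a compact set, and
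\begin{equation}\label{eq:barrier}
-\underline a+K\big[\1_{E^c}F(\underline a)+\1_E\underline F\big]\ge0 .
\end{equation}
Let $a_0=\max\{\underline a,0\}$. By \eqref{eq:tilde} and Lemma~\ref{lem:basic}(a), $a(t)\ge\underline a$ on $E^c$ for all $t$ and all inputs. So $a_0$ is unrecoverable as soon as $|\{\underline a>0\}\setminus E|>0$.

Let $0\le\rho<\beta<\rho_*$, and let $\varphi$ now denote the front of Theorem~\ref{thm:front} for $F_\beta$. Since $\cM(F_\beta)>0$, its speed is positive. Hence $\varphi$ is Lipschitz and $-\varphi+j*F_\beta(\varphi)\ge0$. On the range of $\varphi$ we have $F_\rho-F_\beta\ge3\varepsilon$ for some $\varepsilon>0$. By Lemma~\ref{lem:basic}(c), the function $w_R(x)=\varphi(R-|x|)$ satisfies
\begin{equation}\label{eq:droplet}
-w_R+KF_\rho(w_R)\ge2\varepsilon
\end{equation}
for large $R$. It is positive near $0$ and tends to $\varphi(-\infty)<a_-$ at infinity.

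For (ii), let $E$ have period $L/n$ in each coordinate and density $\rho$. This set is $(L,\rho)$-thick. For $\underline a=w_R$, the left sides of \eqref{eq:barrier} and \eqref{eq:droplet} differ by $K[(\1_E-\rho)(F(w_R)-\underline F)]$. By Lemma~\ref{lem:basic}(d) this tends to $0$ uniformly as $n\to\infty$. So $w_R$ is a barrier for large $n$.

For (iii), take $\rho=0$ in \eqref{eq:droplet}. Decrease $\varepsilon$ so that $F(s)-s\ge2\varepsilon$ for $s\le\varphi(-\infty)$. Choose $C_3>0$ with $F(\varphi(-\infty)-C_3)<\underline F+\varepsilon$, and put
\[
\underline a=w_R-C_3\big[\,|x|/R-2\,\big],
\]
where $[\cdot]$ is again truncation to $[0,1]$. For $|x|\le3R/2$, \eqref{eq:droplet} gives $N(\underline a)\ge2\varepsilon-o(1)$ as $R\to\infty$. For $|x|\ge5R/4$, the function $\underline a$ is within $o(1)$ of a function that is at most $\varphi(-\infty)$ and has Lipschitz constant $C_3/R$. So the same bound holds for $|x|\ge3R/2$. Moreover, $F(\underline a)\le\underline F+\varepsilon$ for $|x|\ge3R$ if $R$ is large. Hence \eqref{eq:barrier} holds whenever $E$ misses $B(0,3R)$. A translation completes the proof.
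\end{proof}

\section{Discussion}\label{sec:disc}
For Gaussian mixtures and bistable sigmoids, Theorems~\ref{thm:main} and~\ref{thm:unbal} show that every thick set stabilizes all states in $L^p$ if and only if the field is balanced. The size of the coupling does not enter this criterion. For $f=\tanh$ and such kernels, this settles the strong-coupling regime of \cite{br} for the nonlinear equation itself. Thickness is then the sharp geometric condition for global stabilization, and the geometric control condition proposed there as an intermediate step is not needed. Without balance, the density of the control set matters, with threshold $\rho_*$ at fine scales.

The unbounded domain helps. On a torus, the analogue of Theorem~\ref{thm:main} is false for sparse sets, because a constant excited state cannot be brought to rest. On $\RR^d$, a state in $L^p$ always leaves resting tissue far away, and the instability of that tissue lets a weak input build a structure of full amplitude. The price is a large excursion: the controlled field is first excited on a region larger than the initial activity. We have not tried to make this region, or the constants in Proposition~\ref{prop:time}, small. Our global strategy also depends on the initial state through the reference path, and only the tracking stage is a feedback.

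Several questions remain. We do not decide the case $\rho=\rho_*$, nor characterize the individual control sets of an unbalanced field at intermediate scales. For kernels with strong lateral inhibition, Theorem~\ref{thm:track} still reduces global stabilization from thick sets to the construction of admissible paths. However, Lemmas~\ref{lem:stripes} and~\ref{lem:repair} rely on positivity, and Corollary~\ref{cor:robust} covers only inhibition that is weak relative to the given control set. Fields with delays or several populations are not treated here.

\end{document}
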